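# A short proof that finitely many linear, non-gaussian causal models with latent confounders fit the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear causal model with non-gaussian disturbances need not be identifiable when some of its variables are hidden. Hoyer, Shimizu and Kerminen (2006) showed that the ambiguity is nevertheless finite, and gave an algorithm that lists the candidates. Their argument quotes the identifiability of overcomplete independent component analysis. Written out in full, it rests on a finite-difference elimination and on theorems of Fréchet, Marcinkiewicz and Cramér. We give a complete proof from two short lemmas. One is an induction that uses only the fundamental theorem of calculus, and it replaces both the elimination and Fréchet's theorem. The other yields the theorems of Marcinkiewicz and Cramér together. No assumption on moments or densities is needed.

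## 1 Introduction

To predict the result of an intervention from passive observations, one must know which causal models agree with those observations. For linear acyclic models with independent non-gaussian disturbances and no hidden variables, there is just one (Shimizu et al., 2006). Hoyer, Shimizu and Kerminen (2006), henceforth HSK, treated the case with hidden variables; see also Hoyer et al. (2008). They reduced every model to a canonical one, with $N_o$ observed and $N_h$ hidden variables. They then found that at most $(N_o+N_h)!/(N_o!\,N_h!)$ canonical networks produce the same observed distribution.

The hard step is to show that this distribution determines the basis matrix of an overcomplete independent component analysis (ICA) model. HSK take that fact from Eriksson and Koivunen (2004), as do Salehkaleybar et al. (2020), who refine the count under faithfulness. It goes back to Kagan, Linnik and Rao (1973, Chapter 10). The closest self-contained treatment we know is that of Forré (2026, Appendices A.3–A.5 and B), which follows the classical route:

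1. Take differences of the log characteristic function in a succession of directions, until one term remains.
2. Solve the resulting local Fréchet equation, to see that this term is a polynomial.
3. Apply the theorem of Marcinkiewicz (1939).

The reduction to canonical form also needs the theorem of Cramér (1936), because merged disturbances must stay non-gaussian. Shorter proofs are known for square ICA under regularity assumptions (Theis, 2004; Hyvärinen et al., 2023), but confounders make the basis non-square.

We replace steps 1 and 2 by a single induction. On a suitable plane, the term of interest is constant in one coordinate and every other term is a function of a translate of that coordinate. Averaging over the coordinate smooths the other terms and leaves the term of interest *unchanged*. That term is therefore differentiable, and its derivative satisfies a shorter equation of the same kind. There is no difference equation left to solve, and no need for a limit of mollifications or for Schwartz distributions (for the latter approach, see Almira, 2017).

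Removing terms one at a time is the idea of Darmois (1953) and Skitovich (1954). Gaining regularity by integration is an old device in functional equations (Aczél, 1966). The estimates in Lemma 1 come from the classical proofs of the Cramér and Marcinkiewicz theorems (see Lukacs, 1970), arranged so that one argument gives both. The two algorithms are those of HSK in matrix form. Our contribution is the shorter proof as a whole.

Sections 2 and 3 set up the models, state the theorem and prove the reduction. Section 4 proves the rest. Section 5 gives examples, which the proof does not use, and Section 6 concludes.

## 2 Linear causal models

A *latent variable LiNGAM model*, or simply a *model*, has the following properties.

1. Its variables satisfy $\tilde{\mathbf x}=\tilde{\mathbf B}\tilde{\mathbf x}+\mathbf e$, where $\tilde{\mathbf B}$ is *acyclic*, that is, strictly lower triangular in some order of the variables. Its graph has an edge $j\to i$ when $\tilde b_{ij}\neq0$.
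2. The disturbances $e_i$ are independent and non-gaussian. Constants count as gaussian.
3. A subvector $\mathbf x$ of $N_o$ variables is observed.

The *total effects* are the entries of $(\mathbf I-\tilde{\mathbf B})^{-1}$. The observed rows of this matrix form the *basis* $\mathbf A$, so that $\mathbf x=\mathbf A\mathbf e$. A model is *stable* if the total effect of $j$ on $i$ is non-zero whenever there is a directed path from $j$ to $i$.

Two models are *observationally equivalent* if they give $\mathbf x$ the same distribution. They are also *causally equivalent* if this remains true under every intervention on observed variables. An intervention replaces the equations of some of these variables by fixed values.

HSK use continuous, centred disturbances, write the constant terms separately, and give the hidden variables of a canonical model unit variance. We absorb the constants into the disturbances. Every disturbance constructed below is a non-trivial linear combination of the given independent ones, so it inherits continuity and finite variance when they have these properties. Centring and rescaling then restores the conventions of HSK. Hence all our statements also hold within their class of models.

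## 3 Canonical models

A model is *canonical* if each hidden variable has no parents and at least two children, and no two hidden variables have proportional vectors of connection strengths. Call a matrix *reduced* if its columns are non-zero and pairwise non-proportional. A canonical model is then precisely a system

$$
\mathbf x=\mathbf B\mathbf x+\boldsymbol\Lambda\mathbf e_h+\mathbf e_o,
\qquad \mathbf B\text{ acyclic},\quad [\boldsymbol\Lambda\ \ \mathbf I]\text{ reduced},
\tag{1}
$$

where $\mathbf e_h$ and $\mathbf e_o$ are the disturbances of the hidden and observed variables. Its basis $(\mathbf I-\mathbf B)^{-1}[\boldsymbol\Lambda\ \ \mathbf I]$ is reduced as well.

The *network* of (1) is the pair $(\mathbf B,\boldsymbol\Lambda)$, up to permutation and non-zero scaling of the columns of $\boldsymbol\Lambda$. Thus, as in HSK, the labels and units of hidden variables are a matter of convention. Stability depends only on the network.

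The following theorem collects the claims made in Sections 3 and 4.1 of HSK.

**Theorem.** *Let $M$ be a model with $N_o$ observed variables.*

*(a) Algorithm A returns a canonical model that is observationally and causally equivalent to $M$, and is stable if $M$ is. Let it have $N_h$ hidden variables and basis $\mathbf A$.*

*(b) Every canonical model observationally equivalent to $M$ has basis $\mathbf A$, up to permutation and scaling of columns. In particular it has $N_h$ hidden variables.*

*(c) These models have at most $\binom{N_o+N_h}{N_o}$ different networks. Algorithm B returns exactly these networks or, with its last step, exactly the stable ones. Just one of the networks belongs to a model causally equivalent to $M$.*

We start with the only property of the gaussian distribution that we need. Its proof uses two textbook facts. If a characteristic function is infinitely differentiable near $0$, then all moments are finite and are given by its derivatives at $0$ (Lukacs, 1970, Section 2.3). An entire function without zeros has an entire logarithm.

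**Lemma 1.** *Let $U$ and $V$ be independent real random variables, and let $P$ be a complex polynomial. If $\mathbb E e^{\mathrm is(U+V)}=e^{P(\mathrm is)}$ for all real $s$ near $0$, then $U$ is gaussian.*

*Proof.* The moments of $W=U+V$ are the derivatives at $0$ of the entire function $e^P$. Summing the even ones gives $\mathbb E\cosh(rW)<\infty$ for every real $r$. Since $\mathbb Ee^{rU}\,\mathbb Ee^{rV}=\mathbb Ee^{rW}$, both factors are finite. Hence $\mathbb Ee^{zU}$ and $\mathbb Ee^{zV}$ are entire, and their product is $e^{P(z)}$ by the identity theorem. They therefore have no zeros, and

$$
\mathbb Ee^{zU}=e^{K(z)},\qquad K(z)=\sum_{n\ge1}c_nz^n,
$$

with $K$ entire and the $c_n$ real.

By moving a constant from $V$ to $U$, we may assume $\mathbb EV=0$. Then $\mathbb Ee^{rV}\ge1$ by Jensen's inequality. Together with $|\mathbb Ee^{zU}|\le\mathbb E|e^{zU}|$, this gives

$$
\operatorname{Re}K(z)\ \le\ K(\operatorname{Re}z)\ \le\ |P(\operatorname{Re}z)|.
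\tag{2}
$$

In particular, there are constants $C$ and $d$ such that $\sum_n c_nr^n\cos n\theta\le Cr^d$ for all $\theta$ and all $r\ge1$. Integrating against $1\pm\cos n\theta\ge0$ over $[0,2\pi]$ gives $|c_n|r^n\le2Cr^d$. So $c_n=0$ for $n>d$, and $K$ is a polynomial.

Suppose its degree is $n\ge3$. The $n$ solutions of $c_n\omega^n=|c_n|$ lie on the unit circle, and at least one is not real. For such an $\omega$, put $z=r\omega$ in the first inequality of (2), divide by $r^n$ and let $r\to\infty$. We get

$$
|c_n|\le c_n(\operatorname{Re}\omega)^n<|c_n|,
$$

which is impossible. Thus $K$ has degree at most two, and $U$ is gaussian. ∎

The reduction to canonical form is one substitution followed by a grouping of columns. Partition $\tilde{\mathbf B}$ into observed ($o$) and hidden ($h$) blocks. The block formula below also appears in Salehkaleybar et al. (2020).

---

**Algorithm A.** *Input: a model. Output: an equivalent canonical model.*

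1. Solve the hidden equations for the hidden variables, and substitute into the observed equations. This gives
$$
\mathbf x=\mathbf B\mathbf x+\mathbf L\mathbf e_h+\mathbf e_o,\qquad
\mathbf L=\tilde{\mathbf B}_{oh}(\mathbf I-\tilde{\mathbf B}_{hh})^{-1},\qquad
\mathbf B=\tilde{\mathbf B}_{oo}+\mathbf L\tilde{\mathbf B}_{ho}.
$$
2. Delete the zero columns of $[\mathbf L\ \ \mathbf I]$, and sort the others into classes of proportional columns. Keep one column $\boldsymbol\ell$ from each class, choosing the column of $\mathbf I$ if the class contains one. If the class consists of the columns $\gamma_j\boldsymbol\ell$, give $\boldsymbol\ell$ the disturbance $\sum_j\gamma_je_j$. The retained columns form $[\boldsymbol\Lambda\ \ \mathbf I]$.

---

*Proof of (a).* Expand $(\mathbf I-\tilde{\mathbf B}_{hh})^{-1}$ as a finite geometric series. This shows that every non-zero entry of $\mathbf B$ or $\mathbf L$ comes from a directed path in $M$, so $\mathbf B$ is acyclic. The matrix $[\boldsymbol\Lambda\ \ \mathbf I]$ is reduced by construction. The new disturbances are independent because the classes are disjoint. They are non-gaussian by Lemma 1, since a gaussian sum would have gaussian summands. Hence the output is canonical.

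Step 1 uses only the hidden equations, which interventions leave intact. Step 2 does not change the value of any right-hand side. The two models therefore produce the same $\mathbf x$, with or without an intervention.

Finally, the basis of $M$ is $(\mathbf I-\mathbf B)^{-1}[\mathbf L\ \ \mathbf I]$, so each retained variable keeps its total effects on the observed variables. A directed path in the new model ends at an observed variable and comes from a directed path in $M$. Stability is therefore preserved. ∎

## 4 Model estimation

We now recover the basis from the distribution of $\mathbf x$, and then the networks from the basis.

### 4.1 From the distribution to the ICA basis

**Lemma 2.** *Let $f,g_1,\dots,g_m$ be continuous complex-valued functions defined near $0\in\mathbb R$, and let $\beta_1,\dots,\beta_m$ be real numbers. If*

$$
f(s)=\sum_{j=1}^m g_j(y+\beta_js)
\tag{3}
$$

*for all $(s,y)$ near the origin, then $f$ is a polynomial near $0$.*

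*Proof.* We use induction on $m$. For $m=0$ we have $f=0$. For $m\ge1$, replacing $y$ by $y-\beta_ms$ lets us assume that $\beta_m=0$. Fix a small $\delta>0$ and average (3) over $[y,y+\delta]$. For all $(s,y)$ near the origin,

$$
f(s)=\frac1\delta\sum_{j=1}^m\int_{y+\beta_js}^{y+\beta_js+\delta}g_j(u)\,du .
$$

The right side is continuously differentiable in $s$, and its last term does not depend on $s$. Hence

$$
f'(s)=\sum_{j=1}^{m-1}\hat g_j(y+\beta_js),\qquad
\hat g_j(u)=\frac{\beta_j}{\delta}\bigl(g_j(u+\delta)-g_j(u)\bigr).
$$

By induction $f'$ is a polynomial near $0$, and therefore so is $f$. ∎

*Proof of (b).* Let $\mathbf A\mathbf e$ and $\mathbf A'\mathbf e'$ be the observed vectors of two observationally equivalent canonical models. Both bases are reduced. By symmetry, it suffices to show that each column of $\mathbf A$ is proportional to a column of $\mathbf A'$. Suppose that $\mathbf a_1$ is not.

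Let $\psi_j$ and $\chi_k$ be the principal logarithms, near $0$, of the characteristic functions of $e_j$ and $e'_k$. For all small $\mathbf t\in\mathbb R^{N_o}$,

$$
\psi_1(\mathbf a_1\cdot\mathbf t)=\sum_k\chi_k(\mathbf a'_k\cdot\mathbf t)-\sum_{j\ne1}\psi_j(\mathbf a_j\cdot\mathbf t).
\tag{4}
$$

Indeed, both sides are continuous and vanish at $\mathbf 0$, and they have the same exponential by independence and observational equivalence.

No column on the right of (4) is a multiple of $\mathbf a_1$, so each is orthogonal to only a proper subspace of $\mathbf a_1^\perp$. A real vector space is not a finite union of proper subspaces. Hence some $\mathbf v\in\mathbf a_1^\perp$ is orthogonal to none of these columns. Put

$$
\mathbf t=s\,\mathbf a_1/\|\mathbf a_1\|^2+y\,\mathbf v .
$$

The left side of (4) becomes $\psi_1(s)$. Each argument on the right becomes a non-zero multiple of $y+\beta s$, for some $\beta$ depending on the column. So (4) takes the form (3), and $\psi_1$ is a polynomial near $0$ by Lemma 2. Lemma 1, with $V=0$, now shows that $e_1$ is gaussian. This is a contradiction. ∎

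### 4.2 From the ICA basis to the networks

It remains to decide which columns of the basis belong to the observed variables. Call a square matrix $\mathbf T$ *admissible* if $\mathbf T-\mathbf I$ is acyclic. This means that $\mathbf T$ is lower triangular with unit diagonal in some order of the variables, so its inverse is admissible too.

---

**Algorithm B.** *Input: the basis $\mathbf A$, with its columns in any order and scale. Output: the networks that fit the data.*

For each set $S$ of $N_o$ columns of $\mathbf A$, let $\mathbf H$ consist of the remaining columns, and proceed as follows.

1. Order and rescale the columns in $S$ to form an admissible matrix $\mathbf T$. This is possible exactly when separate row and column permutations make them lower triangular with non-zero diagonal. If it is not possible, skip $S$.
2. Form the network $\mathbf B'=\mathbf I-\mathbf T^{-1}$, $\boldsymbol\Lambda'=\mathbf T^{-1}\mathbf H$.
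3. If only stable models are wanted, discard the network unless it is stable.

---

HSK perform the same computation on an augmented matrix, since

$$
\mathbf I-\begin{pmatrix}\mathbf I&\mathbf 0\\ \mathbf H&\mathbf T\end{pmatrix}^{-1}
=\begin{pmatrix}\mathbf 0&\mathbf 0\\ \boldsymbol\Lambda'&\mathbf B'\end{pmatrix}.
$$

*Proof of (c).* Every network formed in step 2 fits the data. By permuting and rescaling the disturbances, we can write $\mathbf x=\mathbf A\mathbf e$ as $\mathbf x=\mathbf H\mathbf e'_h+\mathbf T\mathbf e'_o$. Multiplying by $\mathbf T^{-1}$ gives $\mathbf x=\mathbf B'\mathbf x+\boldsymbol\Lambda'\mathbf e'_h+\mathbf e'_o$. This is a canonical model, because $\mathbf B'$ is acyclic and $[\boldsymbol\Lambda'\ \ \mathbf I]=\mathbf T^{-1}[\mathbf H\ \ \mathbf T]$ is reduced.

Each set $S$ gives at most one network. Suppose $\mathbf T$ and $\mathbf T'$ are admissible, and column $i$ of $\mathbf T'$ is a multiple of column $\pi(i)$ of $\mathbf T$, for a permutation $\pi$. Number the variables so that $\mathbf T$ is lower triangular. Then $T'_{ii}=1$ forces $T_{i,\pi(i)}\ne0$, so $\pi(i)\le i$ for every $i$. Thus $\pi$ is the identity, and the unit diagonals give $\mathbf T'=\mathbf T$.

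Every network that fits the data is formed. A canonical model with network $(\mathbf B',\boldsymbol\Lambda')$ has basis $[\mathbf T\boldsymbol\Lambda'\ \ \mathbf T]$, where $\mathbf T=(\mathbf I-\mathbf B')^{-1}$ is admissible. If the model is observationally equivalent to $M$, then by (b) these are the columns of $\mathbf A$ up to order and scale. The set $S$ corresponding to $\mathbf T$ returns this network. There are $\binom{N_o+N_h}{N_o}$ sets $S$, which proves the bound. Step 3 keeps exactly the stable networks.

By (a), one of the networks belongs to a model causally equivalent to $M$. To see that there is only one, intervene in (1) by setting $x_j=\xi_j$ for all $j\ne i$. Then $x_i$ has a fixed distribution translated by $\sum_jb_{ij}\xi_j$. No distribution is invariant under a non-zero translation, so causally equivalent canonical models share $\mathbf B$. In turn, $\mathbf B$ determines $\mathbf T$, the set $S$ and the network. ∎

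## 5 Examples

**The network need not be unique.** Let $x_1=h+e_1$ and $x_2=x_1+h+e_2$, with $h$ hidden. The basis has columns $(1,2)^T$, $(1,1)^T$ and $(0,1)^T$. The last two give back the generating network. The first and last give $b_{21}=2$ and $\boldsymbol\Lambda=(1,-1)^T$. The first two contain no zero and are skipped. Both resulting networks are stable.

**The scale of the hidden variables must be disregarded.** Take $\mathbf B=\mathbf 0$, and let $\boldsymbol\Lambda$ have columns $(1,1)^T$ and $(1,-1)^T$. Start with four centred uniform disturbances of unit variance. For $0<\tau<1$, add independent centred gaussian noise of variance $\tau$ to each hidden disturbance, and of variance $2(1-\tau)$ to each of the other two. The noise added to $\mathbf x$ has covariance $2\mathbf I$, so the distribution of $\mathbf x$ does not depend on $\tau$. Yet the standardized hidden variables have connection strengths $\sqrt{1+\tau}\,(1,\pm1)^T$. Finiteness therefore holds for networks as defined in Section 3, but not for standardized strengths or for disturbance distributions.

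## 6 Conclusions

We have proved the finiteness theorem of HSK, including the reduction to canonical form and the correctness of the enumeration, without quoting an ICA identifiability theorem or a characterization of the gaussian distribution. The analysis consists of the averaging step in Lemma 2 and the inequality (2) in Lemma 1. The rest is linear algebra, and stability serves only to filter the final list. Like the original result, the theorem concerns the exact distribution of the observed variables. Estimating an overcomplete basis from a finite sample is a separate problem.
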